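# The Asymptotic Price of Numerical Answers in Sparse Vector under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. used ShadowDP to show that Sparse Vector can attach a noisy gap to each query it reports, with no additional privacy cost. We ask how accurate such numerical answers can be for a given accuracy of the threshold test.

We work with pure $\epsilon$-differential privacy, $\epsilon\le1$, for $k$ real queries of sensitivity 1 and at most $N$ reports, where $k/N\to\infty$. Suppose the test has margin $(2/s+o(1))(N/\epsilon)\ln(k/N)$ and vanishing failure probability, with $0<s\le1$. We prove that, as $N\to\infty$, the least worst-case mean squared error is $(v(s)+o(1))N^2/\epsilon^2$, where

$$v(s)=\frac4{s^2}\left(1-\frac{(1-s)\ln^2(1-s)}{s^2}\right),\qquad v(0^+)=\frac13,\quad v(1)=4 .$$

The lower bound covers all algorithms, including offline ones, and a simple online algorithm attains it. Up to a constant offset, this algorithm is also asymptotically optimal for every continuous bowl-shaped loss of polynomial growth. For fixed $N$, $s<1$ and $\epsilon\to0$, it has error regions of asymptotically minimum volume. In that regime, the optimal squared-error constant for $N=1$ is $1+(1-s)^{-2}$.

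## 1 Introduction

Many differentially private analyses first find the few queries whose answers are large, and then estimate those answers. The standard tool for the first step is Sparse Vector [6, 12]. Its classical numerical version pays for the second step out of a separate part of the privacy budget.

Program verification showed that this separation is wasteful. While developing ShadowDP, Wang et al. [16] discovered Gap Sparse Vector, which reveals how far each reported noisy query exceeds the noisy threshold, at the privacy level of the original algorithm. Ding et al. [3, 4] extended the idea to other selection algorithms, reduced the noise, and combined gaps with separately purchased measurements. These results are upper bounds. They leave open how much accuracy can be had for free.

In this paper, we answer the question asymptotically, with exact constants. Testing and measuring can share more of the budget than gaps exploit, but in the worst case they cannot share all of it. For large $N$, the best possible test forces twelve times the mean squared error that would suffice if the $N$ queries were known in advance.

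All our results concern pure privacy, where each query answer may change by at most 1 in either direction. The optimality results assume $\epsilon\le1$, $k/N\to\infty$ and tests with vanishing failure probability. Our contributions are:

1. SkewSVT, an online variant of Sparse Vector whose measurement noise cancels part of the privacy cost of the test (Section 3).
2. A lower-bound technique, *input alignment*, which shows that the errors of every accurate private algorithm obey essentially the inequality that makes SkewSVT private (Section 4).
3. The exact trade-off between margin and worst-case error as $N\to\infty$, for all continuous bowl-shaped losses of polynomial growth (Theorem 2).
4. Exact trade-offs as $\epsilon\to0$: for the same losses when $N=1$ (Theorem 3), and for the volume of error regions at every fixed $N$ (Theorem 4).

## 2 Preliminaries and Illustrating Example

### 2.1 Privacy, Accuracy and Risk

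An algorithm is a Markov kernel that maps query answers $q\in\mathbb R^k$ to a set $S$ of at most $N$ *reported* indices and estimates $(z_i)_{i\in S}$. We use the adjacency relation of the Sparse Vector case studies in [16].

**Definition 1 (Privacy).** $M$ is $\epsilon$-private if $P(M(q)\in E)\le e^\epsilon P(M(q')\in E)$ for all events $E$ and all $q,q'$ with $\|q-q'\|_\infty\le1$.

By iteration, the same inequality holds with factor $e^{h\epsilon}$ when $\|q-q'\|_\infty\le h$ for an integer $h$. This is called *group privacy*.

**Definition 2 (Accuracy).** Fix a threshold $T$. An algorithm is $(\alpha,\beta)$-accurate if the following holds on every input with at least $N$ entries $\ge T$. With probability at least $1-\beta$, we have $|S|=N$ and $q_i\ge T-\alpha$ for all $i\in S$.

This requirement is deliberately weak. It follows from the usual Sparse Vector guarantee that, until the $N$-th report, every query $\ge T$ is reported and no query below $T-\alpha$ is. It also holds for any top-$N$ algorithm whose selections are, with probability $1-\beta$, at most $\alpha$ below the $N$-th largest answer. Our lower bounds therefore apply to Report Noisy Max and its top-$N$ versions as well, however their estimates are produced.

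Asymptotic statements refer to a family of algorithms indexed by a sequence of parameters $(k,N,\epsilon)$ with

$$0<\epsilon\le1,\qquad \Lambda:=\ln(k/N)\to\infty .$$

The family has *efficiency* $s>0$ if it is $(\alpha,\beta)$-accurate with $\beta\to0$ and $\alpha\le(2/s+o(1))N\Lambda/\epsilon$. We will see that privacy forces $s\le1$.

**Definition 3 (Risk).** A *loss* is a continuous function $L:\mathbb R\to[0,\infty)$ of at most polynomial growth that is bowl-shaped: $L(0)=0$, and $L$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The risk of $M$ is

$$\mathrm{Risk}_L(M)=\sup_q\ \mathbb E\Big[\frac1N\sum_{i\in S}L\Big(\frac{\epsilon(q_i-z_i)}N\Big)\Big].$$

For $L(x)=x^2$, this is the worst-case mean squared error in units of $N^2/\epsilon^2$. When $|S|=N$, we write $r=(q_i-z_i)_{i\in S}\in\mathbb R^N$ for the *error vector*, listed by increasing index.

### 2.2 The Gap Sparse Vector Algorithm

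Gap Sparse Vector [16] draws one Laplace variable $\eta_1$ of scale $2/\epsilon$. For each query it draws a Laplace variable $\eta_2$ of scale $4N/\epsilon$. If the gap $q_i+\eta_2-T-\eta_1$ is nonnegative, it reports the query together with the gap. It stops after $N$ reports.

Its proof is a randomness alignment [17]. Given $q'=q+\delta$, add $1$ to $\eta_1$, and add $1-\delta_i$ to the noise of each reported query. The output is unchanged, and each report costs $(1-\delta_i)\epsilon/(4N)$.

**Unused budget.** To simplify verification, [16] rounds $1-\delta_i$ up to $2$. The difference $1+\delta_i$ can be spent. With each report, also release $q_i+\eta_1+\eta_3$, where $\eta_3$ is a fresh Laplace variable of scale $4N/\epsilon$, and align $\eta_3$ by $-(1+\delta_i)$. For a fixed reported set this alignment is a translation, and its total cost is at most $\epsilon/2+2N\cdot\epsilon/(4N)=\epsilon$.

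Averaging the new value with $T+\text{gap}$ gives $q_i+(\eta_2+\eta_3)/2$. For queries far above $T$, the variance falls from $(32N^2+8)/\epsilon^2$ to $16N^2/\epsilon^2$.

**Challenges.** Gaps are biased by selection. Let every query equal $T-2N\Lambda/\epsilon$. When $\eta_1\le0$, each passes with probability at least $\frac12e^{-\Lambda/2}$, so $N$ of them are reported with probability $1-o(1)$. Each estimate $T+\text{gap}$ is then wrong by at least $2N\Lambda/\epsilon$, and the squared risk is unbounded. An optimal algorithm must spend the unused budget without inheriting this bias. A matching lower bound must cover every way of sharing the budget, including those with no alignment proof.

### 2.3 Approach Overview

With exponential test noise of rate $\kappa$, the reports cost $\kappa\sum_j(1-\delta_j)$. Hence, apart from the small cost of the threshold, we can afford independent errors with any density $f$ that satisfies

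$$f(r+\delta)\ \ge\ \exp\Big(-\epsilon+\kappa\sum_{j=1}^N(1-\delta_j)\Big)f(r)\qquad(\delta\in[-1,1]^N).\tag{1}$$

SkewSVT uses an exponentially tilted $\ell_\infty$ mechanism, which has this property.

For the converse, we draw the queries from a randomly shifted exponential distribution. We then hold the output fixed and move the *input*: unreported queries go up by 1, and reported ones move by $\delta_j$. Privacy loses a factor $e^{-\epsilon}$, while the input density gains the other factor in (1). So on these inputs every accurate algorithm satisfies a version of (1). It remains to find the most concentrated errors that (1) allows.

## 3 SkewSVT: Algorithm and Guarantees

### 3.1 The Algorithm

Fix $s\in(0,1]$, $\theta\in(0,1/4]$, $\beta\in(0,1)$ and a public offset $b\in\mathbb R$. Define

$$\kappa=\frac{s(1-3\theta)\epsilon}{2N},\qquad c=(1-2\theta)\epsilon-N\kappa,\qquad a=\frac{c-N\kappa}{2\kappa},$$

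$$\tau=\frac{\ln(1/\beta)}{\theta\epsilon},\qquad D=\frac{1+\ln(1+k/(\theta N))}{\kappa}.$$

Note that $a=N\big(\frac{1-2\theta}{s(1-3\theta)}-1\big)\ge\theta N$.

```
function SkewSVT(ε, k, T, N, q)
  t := Exp(rate θε);  B := Beta(a, N+1);
  count := 0;  i := 1;
  while (count < N ∧ i ≤ k)
    x := q[i] − T + τ;
    η := Exp(rate κ);  ζ := Unif[0, 1/κ];
    if (x + η ≥ t  ∧  x + t + D ≥ ζ)
      U := Unif[B, 1];
      output q[i] + ln(U/√B)/κ + b;
      count := count + 1;
    else
      output false;
    i := i + 1;
```
**Figure 1.** SkewSVT. The first comparison is Sparse Vector with exponential noise. The second rejects very low queries outright. The measurement noise is independent of both.

### 3.2 Privacy and Margin

Think of all $N$ values $\xi_j=\ln(U_j/\sqrt B)/\kappa$ as drawn in advance.

**Lemma 1 (Noise).** *The vector $\xi$ has density $f(\xi)\propto\exp(\kappa\sum_j\xi_j-c\|\xi\|_\infty)$. For $n\le N$ and $\delta\in[-1,1]^n$, the density $f_n$ of its first $n$ coordinates satisfies*

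$$f_n(\xi-\delta)\ge\exp\Big(-(1-2\theta)\epsilon+\kappa\sum_{j\le n}(1-\delta_j)\Big)f_n(\xi).$$

*Proof.* Write $e^{-c\|\xi\|_\infty}=\int_{\|\xi\|_\infty}^\infty ce^{-cR}\,dR$. This expresses $f$ as a mixture. The radius $R$ has density proportional to $e^{-(c-N\kappa)R}(1-e^{-2\kappa R})^N$. Given $R$, the coordinates are independent with density proportional to $e^{\kappa\xi_j}$ on $[-R,R]$. Thus $B=e^{-2\kappa R}$ is $\mathrm{Beta}(a,N+1)$, and $U_j=e^{\kappa(\xi_j-R)}$ is uniform on $[B,1]$, as in Figure 1.

The triangle inequality gives $f(\xi-\delta)\ge\exp(-\kappa\sum_j\delta_j-c)f(\xi)$, which is the claim for $n=N$. For $n<N$, set $\delta_j=1$ for $j>n$ and integrate out those coordinates. ∎

Let $\mathrm{clip}$ denote truncation to $[0,1]$. Given $t$, a query is reported with probability

$$A(x,t)=e^{-\kappa(t-x)_+}\,\mathrm{clip}\big(\kappa(x+t+D)\big).$$

**Lemma 2 (Test).** *Let $t\ge0$ and $|\delta|\le1$. Put $A=A(x,t)$ and $A'=A(x+\delta,t+1)$. Then*

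$$A'\ge e^{-\kappa(1-\delta)}A,\qquad 1-A'\ge e^{-\theta\epsilon/k}(1-A).$$

*Proof.* The quantity $t-x$ grows by $1-\delta\ge0$, and $x+t$ grows by $1+\delta\in[0,2]$. This gives the first inequality. It also gives $A'\le A$ when $\kappa(x+t+D)\ge1$.

Otherwise $t-x\ge-x-t>D-1/\kappa$. The exponential factors of $A$ and $A'$ are then at most $p=e^{1-\kappa D}$, so $A'\le p$ and $A'-A\le2\kappa p$. Hence

$$\frac{1-A}{1-A'}\le1+\frac{2\kappa p}{1-p}=1+\frac{2\kappa\theta N}k\le e^{\theta\epsilon/k}.\qquad∎$$

**Theorem 1 (Privacy and margin).** *SkewSVT is $\epsilon$-private. With probability at least $1-\beta$, it reports every query $\ge T$ that it reads, and no query below $T-D-2\tau$.*

*Proof.* An output with $n$ reports has density

$$f_n\big((z_i-q_i-b)_{i\in S}\big)\int_0^\infty\theta\epsilon\, e^{-\theta\epsilon t}\prod_{i\in S}A(x_i,t)\prod_{i\notin S,\ i\text{ read}}\big(1-A(x_i,t)\big)\,dt .$$

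For the input $q+\delta$, restrict the integral to $[1,\infty)$ and substitute $t+1$ for $t$. The threshold density loses a factor $e^{-\theta\epsilon}$. By Lemma 2, the unreported queries together lose at most a factor $e^{-\theta\epsilon}$, and the reported ones at most $\exp(-\kappa\sum_{i\in S}(1-\delta_i))$. Multiplying by the bound of Lemma 1 leaves $e^{-\epsilon}$.

With probability $1-\beta$ we have $t\le\tau$. A query $\ge T$ then has $x\ge t$ and $x+t+D\ge1/\kappa$, so it is reported. A reported query has $x\ge-t-D$, so $q_i\ge T-D-2\tau$. ∎

### 3.3 The Limiting Error

From now on, set $\beta=1/\Lambda$. Set $\theta=\max(N^{-1/2},\Lambda^{-1/2})$ if $N\to\infty$, and $\theta=\Lambda^{-1/2}$ if $N$ is fixed. Then $\theta\to0$, $\kappa D=(1+o(1))\Lambda$ and $\tau=o(\Lambda/\epsilon)$. By Theorem 1, *SkewSVT has efficiency $s$*.

Two objects describe its errors:

$$X_s=-\frac2s\ln U,\quad U\sim\mathrm{Unif}[1-s,1];\qquad\qquad \|x\|_s=\Big(1-\frac s2\Big)\|x\|_\infty+\frac s{2N}\sum_{j=1}^Nx_j .$$

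The variable $X_s$ is an exponential variable, truncated when $s<1$. Direct integration gives $\mathrm{Var}\,X_s=v(s)$. For $s<1$, the function $\|\cdot\|_s$ is an asymmetric norm on $\mathbb R^N$, with unit ball $K_s=\{x:\|x\|_s\le1\}$.

**Lemma 3 (Limit laws).**

1. *Let $N\to\infty$ and $m\in\mathbb R$. For a suitable offset $b$, SkewSVT has $\limsup\mathrm{Risk}_L\le\mathbb E L(X_s-m)$ for every loss $L$.*
2. *Let $N$ be fixed, $s<1$ and $b=0$. The scaled error vector $-\epsilon\xi$ converges in total variation to the law with density proportional to $e^{-\|x\|_s}$. Expectations of functions of polynomial growth also converge.*

The proof is in Appendix A.

## 4 Input Alignment

Fix any family of $\epsilon$-private algorithms with efficiency $s$. Enlarging $\alpha$ preserves accuracy, so we may assume $\alpha=(2/s+o(1))N\Lambda/\epsilon$.

**Hard inputs.** Put

$$g=\lceil1/\epsilon\rceil,\qquad w=\frac{N\sqrt\Lambda}\epsilon,\qquad\lambda=\frac{\Lambda-\Lambda^{2/3}}\alpha,\qquad y_*=T-\alpha-2g .$$

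Then $1\le g\epsilon\le2$, $g/w\to0$ and $N\lambda/\epsilon\to s/2$. Draw $y$ uniformly from $[y_*-w,y_*]$. Let $q_i=y+u_i$, where the $u_i$ are independent exponential variables of rate $\lambda$. Run the algorithm on $q$, and define two measures on $\mathbb R^N$:

$$\mu_1(E)=P(|S|=N,\ r\in E),$$

$$\mu_0(E)=P(|S|=N,\ r\in E,\ y\le y_*-g,\ u_i\ge2g\text{ for all }i\in S).$$

Clearly $\mu_0\le\mu_1$. Write $\pi=\mu_0(\mathbb R^N)$.

**Lemma 4 (Input alignment).** *We have $\pi\to1$. Moreover, for every integer $1\le h\le g$, every $\delta\in[-h,h]^N$ and every Borel set $E$,*

$$\mu_1(E+\delta)\ \ge\ \exp\Big(-h\epsilon+\lambda\sum_{j=1}^N(h-\delta_j)\Big)\mu_0(E).\tag{2}$$

*Proof.* Given $y$, the number of entries $\ge T$ is binomial, with mean at least

$$k\,e^{-\lambda(\alpha+2g+w)}=N\exp\big(\Lambda^{2/3}-O(\sqrt\Lambda)\big).$$

By Chebyshev's inequality, this number is at least $N$ with probability $1-o(1)$. By accuracy, with probability $1-o(1)$ we then have $|S|=N$ and $q_i\ge T-\alpha$ on $S$. The latter implies $u_i\ge2g$ on $S$. Finally, $P(y>y_*-g)=g/w\to0$. So $\pi\to1$.

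For (2), fix a set $S$ of size $N$ and index $\delta$ by its elements. Consider the translation

$$y'=y+h,\qquad u_i'=u_i-(h-\delta_i)\quad(i\in S),\qquad u_i'=u_i\quad(i\notin S).$$

Apply it to the points of the support of $(y,u)$ at which $y\le y_*-g$ and $u_i\ge2g$ on $S$. Their images lie in the support, and the density is multiplied by exactly $\exp(\lambda\sum_{i\in S}(h-\delta_i))$.

The new input has $q_i'=q_i+\delta_i$ on $S$ and $q_i'=q_i+h$ elsewhere, so $\|q'-q\|_\infty\le h$. The outputs that report $S$ with $q_S-z\in E$ are precisely those that report $S$ with $q'_S-z\in E+\delta$. By group privacy, their probability under $q'$ is at least $e^{-h\epsilon}$ times their probability under $q$. Integrating over $(y,u)$ and summing over $S$ gives (2). ∎

Taking $E=\mathbb R^N$, $h=g$ and $\delta_j=-g$ gives $1\ge\pi\exp(g\epsilon(s-1+o(1)))$. Hence $s\le1$, which recovers the usual packing bound.

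**Many reports.** When $N$ is large, we let the shift of each coordinate depend on its error. Draw $r$ from $\mu_0/\pi$ and an independent uniform index $J$, and set $Z=\epsilon r_J/N$. Then

$$\mathrm{Risk}_L\ge\pi\,\mathbb E L(Z).\tag{3}$$

We take limits of laws on the compact space $[-\infty,\infty]$, so convergent subsequences always exist.

**Lemma 5 (Density bound).** *Let $N\to\infty$. Let $X$ be any subsequential limit of $Z$, and let $F(x)=P(X\le x)$. Then $F$ is Lipschitz on $\mathbb R$, and $F'\le(1-sF)/2$ almost everywhere.*

*Proof.* Convolve $\mu_0$ and $\mu_1$ with a standard Gaussian, obtaining continuous densities $f_0$ and $f_1$. By (2) with $h=g$,

$$f_1(r+\delta)\ge\exp\Big(-g\epsilon+\lambda\sum_j(g-\delta_j)\Big)f_0(r)$$

for *all* $r$ and all $\delta\in[-g,g]^N$. Define $\tilde Z$ like $Z$, using the density $f_0/\pi$. It has the law of $Z$ plus a Gaussian of standard deviation $\epsilon/N\to0$, so it has the same limit $X$.

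Let $\psi:\mathbb R\to[-1,1]$ be nondecreasing and $C^1$, with $\psi'$ compactly supported. Write $x_j=\epsilon r_j/N$ and $\rho=g\epsilon/N$. The map $\Phi(r)_j=r_j+g\psi(x_j)$ is injective, with Jacobian $\prod_j(1+\rho\psi'(x_j))$. A change of variables gives

$$1\ge\int f_1\ge e^{-g\epsilon}\int f_0(r)\exp\Big(\sum_j\big[\lambda g(1-\psi(x_j))+\ln(1+\rho\psi'(x_j))\big]\Big)dr .$$

Apply Jensen's inequality under $f_0/\pi$, and divide by $g\epsilon=N\rho\ge1$:

$$\mathbb E\Big[\frac{N\lambda}\epsilon\big(1-\psi(\tilde Z)\big)+\frac{\ln(1+\rho\psi'(\tilde Z))}\rho\Big]\le1+\ln\frac1\pi .$$

Since $\rho\to0$, the integrand converges uniformly to a function that is continuous on $[-\infty,\infty]$. Therefore

$$\mathbb E\big[\tfrac s2(1-\psi(X))+\psi'(X)\big]\le1.\tag{4}$$

Let $W$ be independent of $X$, with a continuous density supported in $[-\gamma,0]$. Put $F_\gamma(t)=P(X+W\le t)$. With $\psi(x)=1-2P(x+W\le t)$, inequality (4) reads $sF_\gamma(t)+2F_\gamma'(t)\le1$. As $\gamma\to0$, we have $F_\gamma\to F$ pointwise by right continuity. Integrating and passing to the limit gives

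$$F(x')-F(x)\le\int_x^{x'}\frac{1-sF(t)}2\,dt\qquad(x<x'),$$

which proves both claims. ∎

**A fixed number of reports.** In this case constant shifts suffice.

**Lemma 6 (Shift bound).** *Let $N$ be fixed and $\epsilon\to0$. Let $\nu$ be any subsequential vague limit on $\mathbb R^N$ of the law of $\epsilon r$ under $\mu_1$. Then, for all $d\in\mathbb R^N$ and all Borel sets $E$,*

$$\nu(E+d)\ge e^{-\|d\|_s}\,\nu(E).\tag{5}$$

*Proof.* The mass of $\mu_1-\mu_0$ tends to zero, so $\mu_0$ yields the same limit. Suppose $0<\|d\|_\infty\le1$, and apply (2) with $\delta=d/\epsilon$ and $h=\lceil\|d\|_\infty/\epsilon\rceil$. Since $h\epsilon\to\|d\|_\infty$, the exponent tends to $-\|d\|_s$. Passing to the limit against nonnegative continuous functions of compact support gives (5). A longer $d$ is handled by cutting it into equal pieces. ∎

## 5 Optimality

Two analytic lemmas turn these bounds into bounds on error. Both are proved in Appendix B. We extend a loss to $\pm\infty$ by its limits.

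**Lemma 7 (Comparison).** *Let $I:[0,1]\to[0,\infty)$ be continuous, and positive on $(0,1)$. Let $Y$ have all moments finite and a quantile function $H$ with $H'=1/I$ on $(0,1)$. Suppose $X$ takes values in $[-\infty,\infty]$, and its distribution function $F$ is Lipschitz on $\mathbb R$ with $F'\le I(F)$ almost everywhere. Then $\mathbb EL(X)\ge\inf_m\mathbb EL(Y-m)$ for every loss $L$.*

Let $G_N$ be the distribution function of a sum of $N$ independent standard exponential variables.

**Lemma 8 (Volume).** *Let $0<s<1$. Then*

$$\mathrm{vol}\,K_s=\frac{2^N(1-s/2)}{\prod_{j=1}^N(1-sj/N)} .$$

*If $\nu$ has mass at most 1 and satisfies (5), then every compact set $C$ has $\nu(C)\le G_N\big((\mathrm{vol}\,C/\mathrm{vol}\,K_s)^{1/N}\big)$.*

Our main theorem follows. Recall the standing assumptions $\epsilon\le1$ and $k/N\to\infty$.

**Theorem 2 (Many reports).** *Let $N\to\infty$ and $0<s\le1$, and let $L$ be a loss. Every family of $\epsilon$-private algorithms with efficiency $s$ satisfies*

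$$\liminf\mathrm{Risk}_L\ \ge\ \inf_m\mathbb EL(X_s-m).$$

*For each $m$, SkewSVT with a suitable offset is $\epsilon$-private, has efficiency $s$, and satisfies $\limsup\mathrm{Risk}_L\le\mathbb EL(X_s-m)$. In particular, the optimal worst-case mean squared error is $(v(s)+o(1))N^2/\epsilon^2$.*

*Proof.* The upper bound follows from Theorem 1 and Lemma 3.

For the lower bound, pass to a subsequence that attains the lower limit and along which $Z$ converges to some $X$. Each truncation $\min(L,\ell)$ is continuous on $[-\infty,\infty]$. So (3) and monotone convergence give $\liminf\mathrm{Risk}_L\ge\mathbb EL(X)$.

The quantile function of $X_s$ is $H(p)=-\frac2s\ln(1-sp)$. Thus $H'=1/I$ with $I(p)=(1-sp)/2$, and Lemmas 5 and 7 give the bound. For squared loss, the infimum is $\mathrm{Var}\,X_s=v(s)$. ∎

**Theorem 3 (One report).** *Let $N=1$, $\epsilon\to0$ and $0<s<1$. Put $Y_s=E_1-E_2/(1-s)$, where $E_1,E_2$ are independent standard exponential variables. Then both bounds of Theorem 2 hold with $Y_s$ in place of $X_s$. In particular, the optimal worst-case mean squared error is*

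$$\Big(1+\frac1{(1-s)^2}+o(1)\Big)\frac1{\epsilon^2}.$$

*At efficiency 1, the squared risk of every $\epsilon$-private family tends to infinity.*

*Proof.* The density of $Y_s$ is proportional to $e^{-\|x\|_s}$. So Lemma 3, with the offset changed to $b=m/\epsilon$, gives the upper bound.

For the lower bound, choose $X$ as in the previous proof. The restriction of its law to $\mathbb R$ satisfies (5). Apply (5) to half-lines and add the masses at $\pm\infty$. For $t>0$, this gives

$$1-F(x+t)\ge e^{-t}(1-F(x)),\qquad F(x-t)\ge e^{-(1-s)t}F(x).$$

Thus $F$ is Lipschitz, and $F'\le I(F)$ almost everywhere for $I(p)=\min\{1-p,(1-s)p\}$. The distribution function of $Y_s$ satisfies this with equality, so Lemma 7 applies. Finally, a family with efficiency 1 has every efficiency $s<1$, which gives the last claim. ∎

Say that a compact set $C\subset\mathbb R^N$ has *coverage* $p$ for a family if $P(|S|=N,\ \epsilon r\in C)\ge p-o(1)$, uniformly over inputs with at least $N$ entries $\ge T$.

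**Theorem 4 (Fixed number of reports).** *Let $N$ be fixed, $\epsilon\to0$ and $s,p\in(0,1)$. If $C$ has coverage $p$ for an $\epsilon$-private family with efficiency $s$, then*

$$\mathrm{vol}\,C\ \ge\ \big(2G_N^{-1}(p)\big)^N\,\frac{1-s/2}{\prod_{j=1}^N(1-sj/N)} .$$

*SkewSVT with $b=0$ attains equality with $C=G_N^{-1}(p)\,K_s$.*

*Proof.* A hard input has at least $N$ entries $\ge T$ with probability $1-o(1)$. Since $C$ is compact, a vague limit $\nu$ as in Lemma 6 has $\nu(C)\ge p$. Lemma 8 gives the bound.

Under the density proportional to $e^{-\|x\|_s}$, the variable $\|x\|_s$ has distribution function $G_N$, because $\mathrm{vol}(tK_s)$ is proportional to $t^N$. Theorem 1 and Lemma 3 then give the coverage of SkewSVT. ∎

## 6 Evaluation

Table 1 compares the optimum with budget splitting, which spends $s\epsilon$ on a test of optimal efficiency and $(1-s)\epsilon$ on independent measurements. All entries are evaluated from closed formulas.

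**Table 1.** Worst-case mean squared error as $N\to\infty$, in units of $N^2/\epsilon^2$.

| Efficiency $s$ | 1/3 | 1/2 | 3/4 | 0.9 | 1 |
|---|---|---|---|---|---|
| Split, Laplace noise: $2/(1-s)^2$ | 4.5 | 8 | 32 | 200 | ∞ |
| Split, $\ell_\infty$ mechanism [14]: $1/(3(1-s)^2)$ | 0.75 | 1.33 | 5.33 | 33.3 | ∞ |
| **Optimum $v(s)$** | **0.49** | **0.63** | **1.04** | **1.71** | **4** |

The two numerical algorithms verified in [16] can be placed on this scale when $\ln k/\ln N\to\infty$. After a lower-order shift of the threshold, their margin is $(1+o(1))\ln k$ times the scale of their test noise.

- **Numerical Sparse Vector** tests at scale $6N/\epsilon$ and measures at scale $3N/\epsilon$. It has efficiency $1/3$ and error constant 18, about 37 times the optimum.
- **Gap Sparse Vector** has efficiency $1/2$. Its estimate $T+\text{gap}$ has error constant 32 on queries far above the threshold, and unbounded risk in the worst case. SkewSVT achieves 0.63 on every input, and no algorithm of that efficiency has a smaller worst-case constant.

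## 7 Related Work

**Gaps and numerical answers.** The closest work is that of Wang et al. [16] and Ding et al. [3, 4]. Their estimates reuse the noise of the test, optionally combined with separate measurements. Dwork and Roth [6] and Lyu et al. [12] obtain estimates that are independent of the test by splitting the budget. SkewSVT keeps that independence while sharing the budget. Exponential test noise appears in [4, 5]. Our privacy proof uses the standard alignment that raises the threshold by one [6, 17].

**Optimal noise.** The density in Lemma 1 is a $K$-norm density in the sense of Hardt and Talwar [10], for an asymmetric body. As $s\to0$ it becomes the $\ell_\infty$ mechanism of Steinke and Ullman [14], and our sampler adapts their representation by a random radius.

Optimality for many losses at once goes back to Ghosh et al. [9]. Geng and Viswanath [8] average over translations to reduce to additive noise, an idea that our random shift $y$ echoes. Awan and Slavković [1] compare $K$-norm mechanisms by volume. These works treat measurement without selection. Lemma 7 is a form of the classical dispersive order [13], and the inequality in Lemma 8 is a standard rearrangement argument.

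**Lower bounds for selection.** Packing arguments [10] and the bounds of [2, 15] limit the accuracy of selection alone. Liu and Talwar [11] study the privacy cost of selecting among candidates whose scores are already private. We know of no earlier lower bound that determines the error of the released values as a function of the selection margin.

## 8 Conclusions and Future Work

We determined how far the numerical answers of Gap Sparse Vector can be improved in the worst case, under pure privacy with $\epsilon\le1$, as $N$ and $k/N$ grow. The optimal error follows a truncated exponential law whose shape depends only on the efficiency of the test. The same algorithm is optimal for fixed $N$ as $\epsilon\to0$, in the senses of Theorems 3 and 4.

The lower bounds do not exclude smaller errors on particular inputs. They do not cover approximate privacy, or monotone queries that all move in the same direction. The exact constants when both $N$ and $\epsilon$ are fixed remain open, and (2) suggests a tilted staircase distribution. Finally, SkewSVT uses sampling commands that ShadowDP lacks, so verifying it mechanically would require new typing rules.

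## Appendix A: Limit Laws

**Proof of Lemma 3.** For part 1, let $\bar B=\mathbb EB=a/(a+N+1)$. Since $a/N\to1/s-1$, we have $\bar B\to1-s$. Also $a\ge\theta N\ge\sqrt N\to\infty$, and

$$\mathrm{Var}(B/\bar B)=\frac{N+1}{a(a+N+2)}\le\frac1a .$$

So $B/\bar B\to1$ in probability. Choose $b=(\ln\bar B)/(2\kappa)+mN/\epsilon$. The scaled error of the $j$-th report is

$$-\frac\epsilon N(\xi_j+b)=\frac\epsilon{N\kappa}\Big(-\ln U_j+\frac12\ln\frac B{\bar B}\Big)-m .$$

Since $\epsilon/(N\kappa)\to2/s$, this converges in law to $X_s-m$.

Each of its moments stays bounded. The variable $-\ln U_j$ is nonnegative and stochastically dominated by a standard exponential variable. For the other term, use $|\ln x|^n\le n!\,(x+1/x)$, together with $\mathbb E[B/\bar B]=1$ and

$$\mathbb E[\bar B/B]=\bar B\,\frac{a+N}{a-1}\le2\qquad(a\ge2).$$

By uniform integrability, the expected loss of one coordinate tends to $\mathbb EL(X_s-m)$. On any input, the total loss of the reports is at most the total loss of all $N$ identically distributed coordinates. This bounds the risk.

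For part 2, the vector $-\epsilon\xi$ has density proportional to $\exp(-\frac c\epsilon\|x\|_\infty-\frac\kappa\epsilon\sum_jx_j)$. This function converges pointwise to $e^{-\|x\|_s}$ and is eventually at most $e^{-(1-s)\|x\|_\infty/2}$. Dominated convergence gives both claims. ∎

## Appendix B: Comparison and Volume

**Proof of Lemma 7.** Let $Q:(0,1)\to[-\infty,\infty]$ be the quantile function of $X$. Put $p_0=F(0)$ and $m=H(p_0)$, taking a one-sided limit if $p_0\in\{0,1\}$.

If $p>p_0$, then $Q(p)>0$. When $Q(p)$ is finite, we have $F(Q(p))=p$. The substitution $u=F(x)$ and the bound $F'\le I(F)$ then give

$$H(p)-m=\int_{p_0}^p\frac{du}{I(u)}\le Q(p).$$

Thus $0\le H(p)-m\le Q(p)$ for all $p>p_0$. In the same way, $Q(p)\le H(p)-m\le0$ for all $p<p_0$. If $m$ is finite, it follows that $L(Q(p))\ge L(H(p)-m)$ for $p\ne p_0$. Integrating over $p$ proves the claim.

If $m=+\infty$, then $p_0=1$, and the same inequalities force $X=-\infty$ almost surely. For $m'\ge0$,

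$$\mathbb EL(Y-m')\le L(-\infty)+\mathbb E\big[L(Y)\mathbf 1_{\{Y>m'\}}\big].$$

The last term vanishes as $m'\to\infty$, so the claim holds. The case $m=-\infty$ is symmetric. ∎

**Proof of Lemma 8.** Put $c_0=1-s/2$, $\kappa_0=s/(2N)$ and $a_0=(1-s)/(2\kappa_0)$. Homogeneity and the mixture in Lemma 1 give

$$N!\,\mathrm{vol}\,K_s=\int e^{-\|x\|_s}dx=\int_0^\infty c_0e^{-c_0R}\Big(\frac{e^{\kappa_0R}-e^{-\kappa_0R}}{\kappa_0}\Big)^NdR=\frac{c_0}{2\kappa_0^{N+1}}\cdot\frac{N!}{\prod_{j=0}^N(a_0+j)} .$$

Since $2\kappa_0(a_0+j)=1-s(N-j)/N$, this is the stated volume.

For the inequality, first suppose that $\nu$ has a continuous density $f$, so that $f(x+d)\ge e^{-\|d\|_s}f(x)$. For $\ell>0$, let $R(\ell)=(\mathrm{vol}\{f>\ell\}/\mathrm{vol}\,K_s)^{1/N}$. For $t>0$ we have

$$\{f>\ell\}+tK_s\subseteq\{f>\ell e^{-t}\}.$$

The Brunn–Minkowski inequality [7] states that $\mathrm{vol}(A+A')^{1/N}\ge\mathrm{vol}(A)^{1/N}+\mathrm{vol}(A')^{1/N}$ for nonempty measurable sets with measurable sum. Hence $R(\ell e^{-t})\ge R(\ell)+t$ whenever $R(\ell)>0$.

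Define the decreasing rearrangement $f^*(u)=\sup\{\ell>0:R(\ell)>u\}$, with $\sup\emptyset=0$. The last inequality says that $f^*(u)e^u$ is nondecreasing. The functions $f$ and $f^*(\|\cdot\|_s)$ have superlevel sets of equal volume. So, with $u_0=(\mathrm{vol}\,C/\mathrm{vol}\,K_s)^{1/N}$,

$$\nu(C)\le N\,\mathrm{vol}\,K_s\int_0^{u_0}f^*(u)u^{N-1}du,\qquad N\,\mathrm{vol}\,K_s\int_0^\infty f^*(u)u^{N-1}du\le1 .$$

Now $f^*(u)\le f^*(u_0)e^{u_0-u}$ for $u\le u_0$, and the reverse inequality holds for $u\ge u_0$. The share of the second integral that comes from $[0,u_0]$ is therefore at most the corresponding share for $e^{-u}$, which is $G_N(u_0)$. Thus $\nu(C)\le G_N(u_0)$.

For general $\nu$, convolve with a continuous probability density supported in a ball of radius $\gamma$. This preserves (5). The new measure gives mass at least $\nu(C)$ to the closed $\gamma$-neighborhood of $C$, whose volume tends to $\mathrm{vol}\,C$ as $\gamma\to0$. Applying the continuous case and letting $\gamma\to0$ completes the proof. ∎
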